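# On Exactly When Measurements Are Insufficiently Informative in Bayesian Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** With weak measurements, the test statistic of Bayesian quickest change detection (QCD) can become convinced of a change that never happened. Ford, James and Molloy linked this behaviour to a relative entropy condition, for independent measurements and a geometric prior. We give a necessary and sufficient condition for an arbitrary prior of unbounded support, and for independent, Markov or hidden Markov measurements. When no change occurs, the no change posterior either collapses almost surely, faster than $\exp(-\sqrt k/\log^2k)$, or almost surely returns infinitely often above a level that does not depend on the prior. Under a moment condition, an explicit series decides which case occurs. A Gaussian example shows that a triple logarithmic term in the prior can determine the outcome.

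## 1 Introduction

Many monitoring tasks in control, manufacturing and surveillance require an alarm soon after the law of an observed process changes. Bayesian quickest change detection (QCD) gives the change time a prior and trades detection delay against false alarms. For independent measurements and a geometric prior with parameter $\rho$, Shiryaev [1] showed that it is optimal to stop when the posterior probability of no change falls below a threshold. The same statistic is asymptotically optimal for much wider classes of priors and dependent data [2]. We ask when this statistic becomes permanently wrong in the absence of a change.

Ford, James and Molloy [3, Theorem 4] showed that the log of the no change posterior is a *weak practical super-martingale* if the relative entropy $D$ between the pre and post change densities is less than $\log(1/(1-\rho))$. This means that once the posterior is small, its logarithm keeps a negative drift with high probability. They interpreted the property as a trap, and expected similar behaviour in more complex non-ergodic models. Ford et al. [4, Theorem 2] extended the sufficient condition to Markov chains. Both results assume a geometric prior. Both are also stated under the prior-averaged measure, under which the change does eventually occur. They therefore leave open whether the posterior is trapped when there is no change, which is the situation simulated in those papers.

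We answer this question exactly. Our contributions are:

(i) Showing that the super-martingale property of [3, 4] needs no entropy condition, and finding the exact condition for its no change counterpart in Shiryaev's problem (Lemma 2).

(ii) Proving that, for every prior of unbounded support, the no change posterior either collapses or keeps recovering to a level independent of the prior, with a necessary and sufficient condition for collapse (Theorem 9). The result covers Markov chains, hidden Markov models and, with no moment assumption, independent measurements.

(iii) Reducing the condition to an explicit series when a moment of order above two is finite (Theorem 9), and identifying the priors that avoid the trap for every measurement model (Corollary 10).

For a geometric prior, the posterior odds satisfy a random difference equation with stationary coefficients. The non-critical behaviour of such equations is classical [5, 6], and critical recurrence for independent coefficients is studied in [7, 8]. The geometric, independent case of our criterion is essentially a consequence of that theory. An arbitrary prior removes the time homogeneity on which the theory relies. Menshikov and Wade [9] found iterated logarithm thresholds for a perturbed random environment, where the issue is the convergence of an exponential sum. Our statistic is the ratio of the last term of such a sum to the whole sum, and divergence of a sum does not stop that ratio from vanishing. The main new step, Lemma 6, overcomes this with no regularity assumption on the prior.

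## 2 Bayesian Quickest Change Detection Problem With an Arbitrary Prior

Let $\nu\ge1$ be the change time and $y_k$ the measurements. We consider three measurement models. All transition matrices are row stochastic.

**(M1) Independent measurements.** The $y_k$ are independent, with density $b^1$ for $k<\nu$ and $b^2$ for $k\ge\nu$. We assume $b^2>0$ wherever $b^1>0$. (If $b^2$ vanishes on a set of positive pre change probability, the no change posterior is trivially reset to one infinitely often.)

**(M2) Markov chains**, as in [4]. The observed process $y_0,y_1,\dots$ has finitely many states. Its transition into time $k$ uses the matrix $A^1$, $A^{12}$ or $A^2$ according as $k<\nu$, $k=\nu$ or $k>\nu$. The matrix $A^1$ is irreducible and aperiodic, and $A^{12}$ and $A^2$ are positive wherever $A^1$ is.

**(M3) Hidden Markov models**, as in [10]. A hidden chain $\zeta_k$ moves in a finite set $\mathcal S^1$ by $A^1$, jumps at time $\nu$ into a finite set $\mathcal S^2$ by $A^{12}$, and then moves by $A^2$. All entries of these matrices are at least $\epsilon>0$. Given the chain, the $y_k$ are independent, with density $b^i(\cdot\,|\,\zeta_k)$ when $\zeta_k\in\mathcal S^i$.

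Let $P_j$ be the law when $\nu=j$, and $P_\infty$ the law when there is no change. Let $p_j$ and $p_\infty$ be the corresponding densities of the measurements, and let $\mathcal F_k$ be generated by the measurements up to time $k$.

We next define the log likelihood ratio $S_k=Z_1+\dots+Z_k$, with $S_0=0$. In the three models, respectively,
$$
Z_k=\log\frac{b^1(y_k)}{b^2(y_k)},\qquad
Z_k=\log\frac{A^1(y_{k-1},y_k)}{A^2(y_{k-1},y_k)},\qquad
Z_k=\log\frac{\mu^1_{k-1}B^1(y_k)\mathbf 1}{\mu^2_{k-1}B^2(y_k)\mathbf 1}.
$$
In the last formula $B^i(y)=\operatorname{diag}(b^i(y|z))_{z\in\mathcal S^i}$. The row vectors $\mu^i_k$ are the one step predictors: $\mu_0^i$ is uniform, and $\mu_k^i$ is $\mu^i_{k-1}B^i(y_k)A^i$ normalised to sum to one.

The *moment condition* is that $E_\infty|Z_1|^p<\infty$ for some $p>2$. It is automatic in (M2), and we assume it in (M3). In (M1) we assume it only where stated. The relative entropy rate is $D=\lim_kE_\infty[S_k]/k$. In (M1) it equals $D(b^1\|b^2)$ and may be infinite.

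Throughout, we exclude models whose evidence is essentially deterministic.

**Standing assumption.** There are no constants $D',C$ such that $|S_k-kD'|\le C$ for all $k$, $P_\infty$-almost surely.

In (M1) this says only that $Z_1$ is not constant. We show after Theorem 9 that the assumption cannot be weakened.

Let $\pi_k=P(\nu=k)$ be any prior of unbounded support, and let $P_\pi=\sum_j\pi_jP_j$. Write
$$
H_k=-\log P(\nu>k),\qquad \rho_k=P(\nu=k\mid\nu\ge k),\qquad V_k=S_k-H_k .
$$
The geometric prior has $\rho_k=\rho$ and $H_k=kd$, where $d=\log(1/(1-\rho))$. The test statistic is the no change posterior
$$
\hat X^1_k=P_\pi(\nu>k\mid\mathcal F_k),
$$
and we put $\hat X_k^2=1-\hat X_k^1$.

Unless marked otherwise, probabilities and expectations are under $P_\infty$. The positive constants $C$ and $c$ may change from line to line, and never depend on the prior.

## 3 The Emergence of the Posterior Trap

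We begin by expressing the statistic through $V_k$.

**Lemma 1** (Posterior odds). *Let*
$$
R_k=e^{-V_k}\sum_{j=1}^k\rho_je^{V_{j-1}}. \tag{1}
$$
*There is a constant $K\ge1$, depending only on the measurement model, such that almost surely $K^{-1}R_k\le \hat X^2_k/\hat X_k^1\le KR_k$ for all $k$.*

**Proof.** By Bayes' rule and $\pi_j=\rho_je^{-H_{j-1}}$,
$$
\frac{\hat X_k^2}{\hat X_k^1}=\sum_{j=1}^k\rho_je^{H_k-H_{j-1}}\frac{p_j}{p_\infty},
$$
where the densities are evaluated at the measurements up to time $k$. It suffices to show that $p_j/p_\infty$ is within a factor $K$ of $e^{S_{j-1}-S_k}$. In (M1) the two are equal. In (M2) they differ by the factor $A^{12}(y_{j-1},y_j)/A^2(y_{j-1},y_j)$.

In (M3), put $\beta^i_{j,k}=B^i(y_{j+1})A^i\cdots B^i(y_k)A^i\mathbf 1$. The normalising factors of the predictors telescope, so
$$
S_k-S_j=\log\frac{\mu_j^1\beta^1_{j,k}}{\mu_j^2\beta^2_{j,k}},
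\qquad\text{while}\qquad
\frac{p_j}{p_\infty}=\frac{\eta A^{12}\beta^2_{j-1,k}}{\eta A^1\beta^1_{j-1,k}}. \tag{2}
$$
Here $\eta$ is the pre change law of $\zeta_{j-1}$ given $\mathcal F_{j-1}$. All entries of $\mu^i_{j-1}$, $\eta A^{12}$ and $\eta A^1$ lie in $[\epsilon,1]$, so $K=\epsilon^{-2}$ works. ∎

The next lemma determines what the drift of the log posterior can tell us.

**Lemma 2** (Drift under a geometric prior). *Suppose $H_k=kd$.*

*(a) In every model, $E_\pi[\log\hat X^1_{k+1}\mid\mathcal F_k]\le\log\hat X_k^1-d$ whenever $\hat X_k^1>0$.*

*(b) In (M1), if $D\le d$ then $E_\infty[\log\hat X^1_{k+1}\mid\mathcal F_k]<\log\hat X_k^1$ for every value of $\hat X_k^1\in(0,1]$. If $D>d$, the reverse strict inequality holds whenever $\hat X^1_k$ is small enough.*

**Proof.** Let $q=e^{-d}\hat X_k^1$. Then $E_\pi[\hat X^1_{k+1}\mid\mathcal F_k]=P_\pi(\nu>k+1\mid\mathcal F_k)=q$, and Jensen's inequality gives (a).

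In (M1) we have $\hat X^1_{k+1}=q/(q+(1-q)e^{-Z_{k+1}})$. The drift under $P_\infty$ is therefore $J(q)-d$, where
$$
J(q)=-E\log\big(q+(1-q)e^{-Z_1}\big).
$$
If $D\le d$, then $0<D<\infty$ and concavity of the logarithm gives $J(q)\le(1-q)D<d$. For any $D$, the quantity $-\log(q+(1-q)e^{-Z_1})$ is at least $-e^{-Z_1}$, which is integrable. Fatou's lemma gives $\liminf_{q\to0}J(q)\ge D$, which proves the last claim. ∎

Part (a) gives the conclusions of [3, Theorem 4] and [4, Theorem 2] without their entropy hypothesis. The threshold found in those papers is thus a property of $P_\infty$, as part (b) confirms. Even under $P_\infty$ the sign of the drift does not identify the trap: at $D=d$ the drift is negative everywhere, yet Corollary 10 shows that the posterior recovers. We therefore turn to the fluctuations of $S_k$.

To treat the models together, set $\zeta_k=y_k$ in (M2), and let $\zeta_k$ be a one state chain in (M1). In (M3) let $\mu_k=(\mu_k^1,\mu_k^2)$. It lies in the set of pairs of probability vectors with entries at least $\epsilon$. We equip this set with the sum of the two Hilbert metrics $\log\max_{x,z}(\mu_x\mu'_z/\mu'_x\mu_z)$, denoted $\operatorname{dist}$, and write $\Delta<\infty$ for its diameter. In (M1) and (M2), $\mu_k$ is a constant and $\Delta=0$.

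In each model $w_k=(\zeta_k,\mu_k)$ is a Markov chain for the filtration $\mathcal G_k=\mathcal F_k\vee\sigma(\zeta_0,\dots,\zeta_k)$. We write $E_w$ for the no change expectation when $w_0=w$. Given $\mathcal G_k$, the law of the later states $\zeta_l$ and measurements $y_l$ depends only on $\zeta_k$.

We also have the following standard forgetting property (cf. [11]).

**(F)** There is $\kappa<1$ such that, if $\mu_j$ is replaced by $\mu'_j$ and the later measurements are kept, then for every $k\ge j$ the predictor $\mu_k$ moves by at most $\kappa^{k-j}\operatorname{dist}(\mu_j,\mu_j')$, and $S_k-S_j$ moves by at most $\operatorname{dist}(\mu_j,\mu'_j)$.

Indeed, a nonnegative diagonal matrix does not expand the Hilbert metric, and a positive matrix contracts it by a factor less than one (Birkhoff [12]). The second assertion follows from (2), because for probability vectors $\mu,\mu'$ each $|\log(\mu_x/\mu'_x)|$ is at most their Hilbert distance.

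By Lemma 1, our results reduce to almost sure statements about $(S_k)$. Every law for $\zeta_0$ is absolutely continuous with respect to the stationary law of $A^1$, so from now on we may take $\zeta_0$ stationary.

**Lemma 3** (Brownian approximation). *Under the moment condition, $\sigma^2=\lim_k\operatorname{Var}(S_k)/k$ exists and is positive. On a suitable probability space there is a standard Brownian motion $W$ such that, for some $p>2$,*
$$
S_k=kD+\sigma W_k+o(k^{1/p})\quad\text{almost surely.} \tag{3}
$$
*Moreover, $(S_k-kD)/\sqrt k$ converges in law to $N(0,\sigma^2)$, uniformly in the initial state $w$.*

**Proof.** We use the following case of [13, Theorem 2.1 and Corollary 2.1]. Let $\xi_k=G(\dots,\varepsilon_{k-1},\varepsilon_k)$ be centred and in $L^p$, where $2<p<4$ and the $\varepsilon_k$ are i.i.d. Suppose that resampling $\varepsilon_0$ changes $\xi_k$ by an amount whose $L^p$ norm decays geometrically in $k$. Then, on a suitable space, $\sum_{l=1}^k\xi_l=\sigma W_k+o(k^{1/p})$ almost surely, where $\sigma^2$ is the limiting variance per step.

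Generate $(\zeta_k,y_k)$ from $\zeta_{k-1}$ and i.i.d. variables $\varepsilon_k$, using independent randomness for each value of $\zeta_{k-1}$. Copies of the chain started from different states move independently until they meet, and agree afterwards. Since $A^1$ is irreducible and aperiodic, all copies have met within $n$ steps, except with probability $Ce^{-cn}$.

By this and (F), starting at time $-n$ and letting $n\to\infty$ produces stationary versions $\bar w_k$ and $\bar Z_k$ that are functions of $(\dots,\varepsilon_{k-1},\varepsilon_k)$. Their partial sums satisfy $|\bar S_k-S_k|\le\Delta$. Resampling $\varepsilon_0$ changes $\bar Z_k$ by at most $Ce^{-ck}$, unless the chains fail to meet by time $k/2$. That event has probability at most $Ce^{-ck}$. After decreasing $p$, Hölder's inequality gives the required geometric decay, and (3) follows.

Under the same coupling, the sum started from $w$ differs from $\bar S_k$ by a quantity that is tight uniformly in $k$ and $w$. This gives the uniform central limit theorem.

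It remains to show $\sigma>0$. The function $f(w)=E_wZ_1$ is bounded and Lipschitz in $\mu$, so the coupling gives $|E_wf(w_n)-D|\le Ce^{-cn}$. Hence $\Gamma(w)=\sum_{n\ge0}(E_wf(w_n)-D)$ is bounded. The process $\bar S_k-kD+\Gamma(\bar w_k)$ is a martingale with stationary increments, and their variance must be $\sigma^2$. If $\sigma=0$, the martingale is constant in time, contrary to the standing assumption. ∎

The next bound needs no moments in (M1). For the other models we use the Fourier operator method (see [14]).

**Lemma 4** (Characteristic function bound). *There are $\theta_0,c>0$ such that, for $|\theta|\le\theta_0$, all $w$, all $n\ge0$ and all complex functions $F$ with $|F|\le1$,*
$$
\big|E_w[e^{\mathrm i\theta S_n}F(\zeta_n)]\big|\le2e^{-c\theta^2n}. \tag{4}
$$

**Proof.** In (M1) we have $P(Z_1\ne Z_2)>0$. By Fatou's lemma,
$$
1-|Ee^{\mathrm i\theta Z_1}|^2=E[1-\cos\theta(Z_1-Z_2)]\ge c\theta^2
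$$
for small $\theta$, and (4) follows by independence.

In (M2) and (M3), define $QF(w)=E_w[e^{\mathrm i\theta Z_1}F(w_1)]$ for functions $F$ of the full state. Let $[F]$ be the Lipschitz constant of $F$ in $\mu$, which is zero in (M2). By (F),
$$
\|Q^nF\|_\infty\le\|F\|_\infty,\qquad [Q^nF]\le|\theta|\,\|F\|_\infty+\kappa^n[F]. \tag{5}
$$

Fix $a$ with $e^{-a\sigma^2/2}<1/8$. Fix $\ell$ such that each row of $(A^1)^\ell$ is within $\ell^1$ distance $1/16$ of the stationary law. For small $\theta\ne0$, put $m=\lceil a/\theta^2\rceil$. Replacing $S_m$ by $S_{m-\ell}$ and conditioning on $\mathcal G_{m-\ell}$ gives
$$
\sum_z\big|E_w[e^{\mathrm i\theta S_m};\zeta_m=z]\big|
\le C\ell|\theta|+\tfrac1{16}+\big|E_we^{\mathrm i\theta S_{m-\ell}}\big| .
$$
By Lemma 3, the last term tends to $e^{-a\sigma^2/2}$ as $\theta\to0$, uniformly in $w$. So the right side is at most $1/4$ for small $\theta$.

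Replacing $F(\zeta,\mu)$ by its value at one fixed $\mu$ now gives
$$
\|Q^mF\|_\infty\le\tfrac14\|F\|_\infty+\Delta[F].
$$
Together with (5), this shows that $Q^m$ at least halves the norm $\|F\|_\infty+4\Delta[F]$ once $4\Delta|\theta|\le1/4$ and $\kappa^m\le1/4$. If $F$ depends only on $\zeta$ and $|F|\le1$, then $\|Q^nF\|_\infty\le2^{-\lfloor n/m\rfloor}$, which gives (4). ∎

A first consequence is that no prior can keep the peaks of $V_k$ close to zero. Put
$$
M_j=\max_{2^j\le k<2^{j+1}}V_k,\qquad \mathcal E=\{V_k\to-\infty\}.
$$

**Lemma 5** (Gap). *For every prior, almost surely $|M_j|>2^{j/2}j^{-3/2}$ for all large $j$. Also $P(\mathcal E)\in\{0,1\}$.*

**Proof.** Let $N=2^j$ and reset $\mu_N$ to a fixed value. By (F), $M_j$ is within $\Delta$ of $Y=S_N+U$, where $U$ is a function of $\zeta_N$ and $(y_k)_{k>N}$. Since $E[e^{\mathrm i\theta U}\mid\mathcal G_N]$ is a function of $\zeta_N$ of modulus at most one, (4) gives
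$$
|Ee^{\mathrm i\theta Y}|\le2e^{-c\theta^2N},\qquad|\theta|\le\theta_0 .
$$
Esseen's inequality [15] states that every real random variable $Y$ satisfies
$$
P(|Y|\le t)\le Ct\int_{-1/t}^{1/t}|Ee^{\mathrm i\theta Y}|\,d\theta .
$$
For $t\ge1/\theta_0$ the right side is at most $Ct/\sqrt N$. Taking $t=2^{j/2}j^{-3/2}+\Delta$ gives a summable sequence, and the Borel–Cantelli lemma proves the first claim.

By the same reset, $\mathcal E$ is determined by $\zeta_N$ and $(y_k)_{k>N}$ for every $N$. So $P(\mathcal E\mid\mathcal G_N)$ is a function of $\zeta_N$ with values in $[0,1]$. Condition on $\mathcal G_k$ and let $N\to\infty$. Convergence of the chain to equilibrium gives $P(\mathcal E\mid\mathcal G_k)=P(\mathcal E)$. This holds for all $k$, so $\mathcal E$ is trivial. ∎

We now come to the main step. The odds (1) can be large because $V_k$ is very negative, or because the sum is very large. The following lemma shows that if the odds stay large, the sum can grow only slowly. Test functions with zero integral and compactly supported Fourier transform are a classical tool for recurrent random walks [16]. Here we use one to build a time dependent super-martingale whose bounds are unaffected by the prior.

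**Lemma 6** (Large odds limit the peaks). *There is a constant $L\ge0$, depending only on the measurement model, with the following property. For every prior, almost surely on the event that $R_k\ge e^L$ for all large $k$, we have $M_j\le2j^3$ for all large $j$.*

**Proof.** Let $k_0$ be the first point of the prior's support. For $k\ge k_0$ put
$$
a_k=\log\sum_{j\le k}\rho_je^{V_{j-1}},\qquad r_k=\log R_k=a_k-V_k,\qquad\alpha_k=a_{k+1}-a_k .
$$
Then $\alpha_k$ is $\mathcal G_k$-measurable, and
$$
0\le\alpha_k=\log(1+\rho_{k+1}e^{-r_k})\le e^{-r_k},\qquad
r_{k+1}=r_k+\alpha_k-Z_{k+1}+H_{k+1}-H_k. \tag{6}
$$

Define
$$
\psi(x)=-\int_0^{\theta_0}\theta(\theta_0-\theta)^2\cos(\theta x)\,d\theta .
$$
Two integrations by parts and the Riemann–Lebesgue lemma give
$$
x^2\psi(x)\to\theta_0^2\qquad(x\to\infty). \tag{7}
$$
By (4), uniformly in $w$ and $x$, for all $l\ge0$,
$$
|E_w\psi(x-S_l)|\le2\theta_0^2\int_0^{\theta_0}\theta e^{-c\theta^2l}d\theta\le\frac C{l+1},
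$$
$$
|E_w\psi'(x-S_l)|\le2\theta_0^2\int_0^{\theta_0}\theta^2 e^{-c\theta^2l}d\theta\le\frac C{(l+1)^{3/2}} .
$$

Fix a horizon $n$, and for $k\le n$ set
$$
u_k(w,x)=\sum_{l=0}^{n-k}E_w\,\psi(x-S_l+H_{k+l}-H_k).
$$
The prior enters only by shifting $x$ in each term. Hence there are constants $C_0,C_1$, independent of the prior and of $n$, such that
$$
|u_k|\le C_0\log(n+2),\qquad|\partial_xu_k|\le C_1. \tag{8}
$$
For $k<n$, the Markov property gives
$$
u_k(w,x)=\psi(x)+E_w\,u_{k+1}(w_1,\,x-Z_1+H_{k+1}-H_k).
$$
Combining this with (6) and the derivative bound in (8), we obtain
$$
E[u_{k+1}(w_{k+1},r_{k+1})\mid\mathcal G_k]+\alpha_k\le u_k(w_k,r_k)-\psi(r_k)+(C_1+1)e^{-r_k}. \tag{9}
$$
By (7), we can choose $L\ge0$ such that $\psi(x)\ge(C_1+1)e^{-x}$ for all $x\ge L$. This $L$ depends only on the measurement model.

Fix $m\ge k_0$, take $n\ge m$, and let $T=\inf\{k\ge m:r_k<L\}$. By (9), the process $u_k(w_k,r_k)+a_k-a_m$, for $m\le k\le n$ and stopped at $T$, is a super-martingale. It is bounded, because $\alpha_k\le1$ for $m\le k<T$. With (8), this gives
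$$
E[a_{T\wedge n}-a_m]\le2C_0\log(n+2).
$$
Taking $n=2^j$ and using Markov's inequality,
$$
P(T=\infty,\ a_{2^j}-a_m>j^3)\le Cj^{-2}.
$$
So almost surely on $\{T=\infty\}$ we have $a_{2^j}\le a_m+j^3$ for all large $j$. On that event $V_k=a_k-r_k\le a_k$ for $k\ge m$, and $a_k$ is nondecreasing. Hence $M_j\le a_m+(j+1)^3\le2j^3$ for all large $j$. Taking the union over $m$ completes the proof. ∎

To make our criterion explicit we need Kolmogorov's test for upper functions [17, 18], in a form that allows an arbitrary boundary. We claim no novelty for this lemma (see [19] for versions under weakened monotonicity), and prove it for completeness.

**Lemma 7** (Kolmogorov's test). *Let $W$ be a standard Brownian motion and $(f_k)$ any real sequence. Put $g_k=\inf_{n\ge k}f_n$ and $\phi_k=g_k/\sqrt k$. Then $P(W_k\ge f_k\text{ infinitely often})=0$ if and only if*
$$
\phi_k\to\infty\qquad\text{and}\qquad\sum_k\frac{\phi_k}{k}\,e^{-\phi_k^2/2}<\infty. \tag{10}
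$$

**Proof.** Let $\Psi$ be the standard normal tail. We use that $\Psi(x)\asymp x^{-1}e^{-x^2/2}$ for $x\ge1$, and that $\Psi(x)e^{x^2/2}$ is decreasing.

If $\phi_k\not\to\infty$, there is $x>0$ such that $f_n\le x\sqrt n$ for infinitely many $n$. The probability is then at least $\Psi(x)$. So assume $\phi_k\to\infty$.

*Convergent series.* Let $T_x$ be the first passage time of $W$ to $x>0$. Its density is a constant multiple of $xt^{-3/2}e^{-x^2/2t}$. Let $m$ be large, and suppose $W_n\ge f_n$ for some $n\ge m$. Then there is a least $k\ge m$ with $T_{g_k}\le k$. Since $g$ is nondecreasing, either $k=m$ or $k-1<T_{g_k}\le k$. The probability of this is at most
$$
2\Psi(\phi_m)+C\sum_{k>m}\frac{\phi_k}ke^{-\phi_k^2/2},
$$
which tends to zero as $m\to\infty$.

*Divergent series.* Replacing $f_k$ by $\min(f_k,k)$ preserves the divergence and changes the event only by a null set. We may therefore assume $\phi_k^2\le k$. Choose $t_1$ such that $\phi_k\ge2$ for $k\ge t_1$, and set
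$$
x_i=\phi_{t_i},\qquad t_{i+1}=t_i+\lceil t_i/x_i^2\rceil,\qquad v_i=\log t_i,\qquad G_i=\{W_{t_i}\ge g_{t_i}\}.
$$
The block $t_i\le k<t_{i+1}$ has at most $2t_i/x_i^2$ elements, and on it $\phi_k^2\ge x_i^2t_i/k\ge x_i^2-1$. It therefore contributes at most $C\Psi(x_i)=CP(G_i)$ to the series. Thus $\sum_iP(G_i)=\infty$.

Consider $i\ne j$ with $x_i\le x_j$. The correlation of $W_{t_i}$ and $W_{t_j}$ is $\lambda=e^{-|v_i-v_j|/2}$.

Suppose first that $|v_i-v_j|\ge x_j^2$, so that $\lambda x_j^2\le1$. The joint density of the standardised variables at $(s,t)$ is at most $C\exp(-(s^2+t^2)/(2+2\lambda))$. Hence
$$
P(G_i\cap G_j)\le C\,\Psi\Big(\frac{x_i}{\sqrt{1+\lambda}}\Big)\Psi\Big(\frac{x_j}{\sqrt{1+\lambda}}\Big)\le CP(G_i)P(G_j).
$$

Suppose instead that $|v_i-v_j|<x_j^2$. Adding the two standardised variables gives $P(G_i\cap G_j)\le\Psi(z)$, where $z>0$ and
$$
z^2=\frac{(x_i+x_j)^2}{2(1+\lambda)}\ge x_i^2+\frac{x_j^2-x_i^2}4+\frac{(1-\lambda)x_j^2}8 .
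$$
Therefore
$$
P(G_i\cap G_j)\le P(G_i)\,e^{-(x_j^2-x_i^2)/8}\,e^{-cx_j^2\min(|v_i-v_j|,1)}. \tag{11}
$$
Fix $i$, and group these $j$ by $\ell=\lfloor x_j^2\rfloor$. Within a group, the $v_j$ are at least $1/(4\ell)$ apart and lie within $\ell+1$ of $v_i$. So the last factor of (11) sums over the group to at most $C+C\ell^2e^{-c\ell}$, which is bounded. Summing over $\ell\ge\lfloor x_i^2\rfloor$ gives a total of at most $CP(G_i)$.

With $\Sigma_n=\sum_{i\le n}P(G_i)\to\infty$, we have shown that
$$
\sum_{i,j\le n}P(G_i\cap G_j)\le C\Sigma_n+C\Sigma_n^2 .
$$
The Kochen–Stone inequality [20] then gives
$$
\delta:=P(G_i\text{ infinitely often})\ge\limsup_n\frac{\Sigma_n^2}{\sum_{i,j\le n}P(G_i\cap G_j)}>0 .
$$

Since $f_n\to\infty$, there are deterministic $n_i\ge t_i$ with $f_{n_i}=g_{t_i}$. Given the path up to $t_i$, we have $W_{n_i}\ge W_{t_i}$ with probability at least $1/2$. Decomposing according to the first $i\ge m$ for which $G_i$ occurs, we get
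$$
P(W_n\ge f_n\text{ for some }n\ge t_m)\ge\delta/2
$$
for every $m$. Letting $m\to\infty$ completes the proof. ∎

We now make precise the trap described in [3], as a property of the no change measure.

**Definition 8** (Insufficiently informative measurements). The measurements are *insufficiently informative* for a prior if
$$
P_\infty\big(\hat X_k^1\to0\big)>0 .
$$

**Theorem 9** (Exact condition for the trap). *Consider any of the models (M1)–(M3) under the standing assumption. There is $h_*>0$, depending only on the measurement model, such that for every prior of unbounded support exactly one of the following holds.*

*(a) (Collapse.) $P_\infty$-almost surely, $\log\hat X_k^1=S_k-H_k+O(1)$ and*
$$
\hat X_k^1\le\exp\big(-\sqrt k/\log^2k\big)\quad\text{for all large }k .
$$

*(b) (Recovery.) $P_\infty$-almost surely, $\hat X_k^1\ge h_*$ for infinitely many $k$.*

*The measurements are insufficiently informative exactly in case (a), and this case holds if and only if*
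$$
P_\infty(S_k\ge H_k\text{ infinitely often})=0. \tag{12}
$$
*Under the moment condition, it holds if and only if*
$$
\phi_k:=\frac{\inf_{n\ge k}(H_n-nD)}{\sigma\sqrt k}\to\infty
\qquad\text{and}\qquad
\sum_k\frac{\phi_k}k\,e^{-\phi_k^2/2}<\infty. \tag{13}
$$

**Proof.** By Lemma 5, $P(\mathcal E)$ is one or zero.

Suppose $P(\mathcal E)=1$. Then (12) holds. Lemma 5 gives $M_j<-2^{j/2}j^{-3/2}$ for all large $j$, so almost surely
$$
V_k\le-c\sqrt k/(\log k)^{3/2}\quad\text{for all large }k. \tag{14}
$$
The sum in (1) therefore increases to a finite positive limit. Lemma 1 gives $\log\hat X_k^1=V_k+O(1)$, and (a) follows from (14).

Suppose $P(\mathcal E)=0$. By Lemma 5, the event that $M_j<0$ for all large $j$ is contained in $\mathcal E$ up to a null set. Hence, again by Lemma 5, almost surely
$$
M_j>2^{j/2}j^{-3/2}\quad\text{for infinitely many }j. \tag{15}
$$
In particular (12) fails. Also (15) is incompatible with $M_j\le2j^3$ for all large $j$. Lemma 6 thus shows that almost surely $R_k<e^L$ infinitely often. By Lemma 1, (b) holds with $h_*=1/(1+Ke^L)$.

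Finally, assume the moment condition and put $f_k=(H_k-kD)/\sigma$. By (3),
$$
V_k=\sigma(W_k-f_k)+o(k^{1/p}),\qquad p>2 .
$$
The error is of smaller order than the margins in (14) and (15). So the event $\{W_k\ge f_k\text{ infinitely often}\}$ has probability zero in case (a) and one in case (b). Lemma 7 now shows that (a) is equivalent to (13). ∎

Theorem 9 leaves no intermediate behaviour. No prior, however irregular, gives a trapping probability strictly between zero and one, or makes the posterior tend to zero at only a polynomial rate. In case (b) the posterior leaves $[0,h_*)$ however far it has fallen.

The standing assumption is necessary for this conclusion. The proof of Lemma 1 gives $Ee^{-S_k}\le K$, so if $|S_k-kD'|$ is bounded then $D'\ge0$. The prior with $H_k=kD'+\log(k+1)$ then has $R_k$ between constant multiples of $k$ and $k\log k$, and neither (a) nor (b) holds. The assumption is also mild. If $P_1$ and $P_\infty$ have the same null sets in each $\mathcal F_k$, then also $Ee^{-S_k}\ge K^{-1}$, so it holds whenever $D>0$.

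For common priors the criterion is simple, and in (M1) it still needs no moment condition.

**Corollary 10.** *Let $\underline d=\liminf_kH_k/k$.*

*(i) Collapse holds if $D<\underline d$, and recovery holds if $D>\underline d$.*

*(ii) Suppose $H_k=kd+O(k^\beta)$ with $\beta<1/2$, as for geometric and negative binomial priors. Then collapse holds if and only if $D<d$, and in that case $k^{-1}\log\hat X_k^1\to D-d$ almost surely.*

*(iii) A prior gives recovery for every measurement model covered by Theorem 9 if and only if $\underline d=0$.*

**Proof.** We have $S_k/k\to D$ almost surely, by the strong law in (M1) and by Lemma 3 otherwise. Thus (12) gives (i), and Theorem 9(a) gives the limit in (ii).

If $D=d$ in (ii), then $S_k-kD\ge0$ infinitely often. In (M1) this holds because a non-degenerate centred random walk oscillates. In the other models it follows from (3). So $V_k\ge-O(k^\beta)$ along a subsequence, which excludes (14).

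For (iii), note that $D>0$ in every model. This is clear in (M1). Otherwise it follows from $P(S_k\le-x)\le Ke^{-x}$ and the central limit theorem with $\sigma>0$. So $\underline d=0$ gives recovery by (i). If $\underline d>0$, two unit variance Gaussians with close enough means have $D<\underline d$. ∎

## 4 Example: Gaussian Densities at the Critical Mean

Consider the example of [3], where $b^1$ and $b^2$ are unit variance Gaussian densities with means $0$ and $m>0$. Fix $\rho\in(0,1)$, and put $d=\log(1/(1-\rho))$ and $m_c=\sqrt{2d}$. For a given prior, let $\mathcal M$ be the set of $m>0$ for which the measurements are insufficiently informative.

**Proposition 11.** *For the geometric prior, $\mathcal M=(0,m_c)$. Now let $\gamma\in\mathbb R$, and take any prior with*
$$
H_k=kd+m_c\sqrt{k\,(2\log\log k+\gamma\log\log\log k)}\quad\text{for all large }k .
$$
*Then $\rho_k\to\rho$, and*
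$$
\mathcal M=(0,m_c)\ \text{ if }\gamma\le3,\qquad \mathcal M=(0,m_c]\ \text{ if }\gamma>3 .
$$
*When $\gamma>3$ and $m=m_c$, almost surely $|\log\hat X^1_k|=O(\sqrt{k\log\log k})$.*

**Proof.** Here $Z_k=m^2/2-my_k$, so $D=m^2/2$ and $\sigma=m$. Corollary 10 settles the geometric prior. It also settles $m\ne m_c$ for the second prior, for which $H_k-H_{k-1}\to d$ and hence $\rho_k\to\rho$.

Let $m=m_c$. The sequence $H_k-kD$ is eventually increasing, so $\phi_k^2=2\log\log k+\gamma\log\log\log k$ for large $k$. The terms of the series in (13) are of order
$$
\frac1{k\,\log k\,(\log\log k)^{(\gamma-1)/2}},
$$
and the series converges exactly when $\gamma>3$. The last claim follows from Theorem 9(a) and the law of the iterated logarithm. ∎

For $\rho=0.05$ we have $m_c\approx0.32$, the transition observed numerically in [3]. Proposition 11 proves that under the geometric prior the posterior collapses below this value, and recovers at and above it. It also shows that the limiting hazard rate of the prior does not determine the outcome, and that the power $\sqrt k$ in Theorem 9(a) cannot be replaced by a larger one.

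## 5 Discussion

The trap occurs exactly when the prior's cumulative hazard $H_k$ eventually stays above the accumulated evidence $S_k$ for no change. The relative entropy condition of [3, 4] is the first order form of this comparison. The case (M3) confirms, for hidden Markov models with positive transitions, the expectation in [3] that the phenomenon extends to richer non-ergodic models.

Reducing $\rho$, as proposed in [4], avoids the trap only if it achieves $\log(1/(1-\rho))\le D$, which requires some knowledge of $D$. By Corollary 10, any prior with a polynomial tail avoids the trap for all the models considered here at once. This is a statement about the posterior, and we make no claim that a constant threshold is exactly optimal for such priors.

Two cases remain outside our results. For independent measurements without the moment condition, (12) is still necessary and sufficient, but we have not reduced it to a series. Hidden Markov models with zero transition probabilities are covered only in the fully observed case (M2).
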